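\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ke}{\mathcal{K}_\infty^e}
\DeclareMathOperator{\grad}{grad}

\title{From Minima to Barriers: A Short Proof of the\\
Geometric CBF Backstepping Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backstepping turns a configuration constraint for a mechanical system on a
manifold into a candidate control barrier function (CBF) by subtracting a
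penalty on the actuated velocity error. De Sa, Ong, and Ames proved that, with
no bound on the forces, this candidate is a CBF whenever the reference
velocity field is strictly safe and the differential of the constraint
vanishes on the unactuated directions. Their proof computes the derivative of
the candidate by covariant tensor calculus. We prove the same theorem in a few
lines without that computation. Where the penalty is zero it is minimal, so
its differential vanishes. Where it is positive, a damping force decreases it
as fast as desired. The argument also shows that both hypotheses are necessary
for this candidate to be a CBF.
\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) \cite{ames} certify that feedback can keep a
system in a safe set. For a mechanical system, safety is usually specified by
an inequality $h_0(q)\geq 0$ on the configuration. Forces do not appear in the
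first derivative of $h_0$, so a CBF must be built from $h_0$ by bringing in
the velocity.

Backstepping does so by subtracting from $h_0$ a penalty on the distance to a
safe velocity. The method descends from the technique of adding an integrator
in stabilization \cite{tsinias,coron}. It was adapted to Euclidean CBFs by
Taylor, Ong, Molnar, and Ames \cite{taylor}, and developed further in
\cite{review,cosner,gacsi}. De Sa, Ong, and Ames \cite{desa} carried it over
to underactuated mechanical systems on Riemannian manifolds. Their main
theorem \cite[Thm.~2]{desa} concerns systems with no bound on the forces. It
says that the construction yields a CBF if the reference velocity field is
strictly safe and $dh_0$ vanishes on the unactuated directions.

The proof in \cite{desa} has three steps. It first derives a product rule for
the covariant derivative of a bundle map, viewed as a tensor field
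\cite[Lemma~1]{desa}. It then combines this rule with metric compatibility and
the equations of motion to differentiate the candidate along a trajectory
\cite[Lemma~3]{desa}. Finally, it inspects the resulting formula at zero and
nonzero velocity error. We know of no other proof of this theorem. Among later
works, \cite{wu} restates the fully actuated case and refers to \cite{desa}
for the proof, while \cite{hier,morph} build barriers for layered systems from
tracking certificates, under different hypotheses.

In this paper, we remove the first two steps. The penalty is nonnegative, so
its differential vanishes at its zeros, and there the candidate has the same
value and derivative as $h_0$. At every other state, a large damping force
outweighs the rest of the dynamics. Neither observation requires a formula for
the effect of the drift. Our contributions are the following:
\begin{enumerate}
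\item A proof of \cite[Thm.~2]{desa}, at full strength, from the chain rule
and the first-order condition at a minimum (Theorem~\ref{theo:main}).
\item A converse, read off from the same proof: the two hypotheses are
necessary for this candidate to be a CBF (Proposition~\ref{prop:converse}).
\end{enumerate}
The division into zero and nonzero error is not new. It is used in
\cite[Thm.~4]{taylor} and in \cite{desa}, both times after the full derivative
has been computed. It is an instance of the classical test for control
Lyapunov functions, which examines only the states where the input has no
effect \cite{sontag}. The simplification lies in settling both cases without
that derivative.

Section~II fixes notation, and Section~III recalls CBFs and their safety
guarantee. Section~IV contains the theorem, whose proof uses only the
definitions and the identities \eqref{eq:chain} and \eqref{eq:act}. Section~V
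treats the satellite example of \cite{desa}.

\section{Preliminaries}

\subsection{Differential Geometry}

We follow the notation of \cite{desa}; see \cite{lee} for background.
Manifolds have no boundary, and geometric objects are smooth unless stated
otherwise. We write $v_q$ for a vector in $T_qQ$, $\X(Q)$ for the vector
fields on $Q$, and $\langle F_q;v_q\rangle$ for the pairing of a covector with
a vector. A Riemannian metric $g=\langle\cdot,\cdot\rangle$ gives a norm
$\|\cdot\|$, an isomorphism $\sharp:T^*Q\to TQ$ with
$\langle F_q^\sharp,v_q\rangle=\langle F_q;v_q\rangle$, and gradients
$\grad f=(df)^\sharp$. The class $\Ke$ consists of the increasing
homeomorphisms of $\R$ that fix zero.

\subsection{Mechanics on Riemannian Manifolds}

\begin{defn}[\cite{bullo,desa}]
A \emph{simple mechanical control system} (SMCS) $\Sigma=(Q,g,V,\Fc)$ consists
of a Riemannian manifold $(Q,g)$, a potential $V\in C^\infty(Q)$, and a
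subbundle $\Fc\subseteq T^*Q$ of available forces.
\end{defn}

The motion obeys $\nabla_{\dot q}\dot q=-\grad V+F^\sharp$ with $F\in\Fc$,
where $\nabla$ is the Levi-Civita connection. In the coordinates $(q,v)$ that
a chart of $Q$ induces on $TQ$, this equation reads
\begin{equation}\label{eq:eom}
\dot q=v,\qquad \dot v=Y(q,v)+F^\sharp .
\end{equation}
The drift $Y$ collects the Christoffel and potential terms. We use only that
it does not depend on $F$.

For $f\in C^\infty(TQ)$, let $\dot f(v_q,F_q)$ be the differential $df_{v_q}$
applied to the right-hand side of \eqref{eq:eom}. The force contributes the
term $(\partial f/\partial v)F_q^\sharp$, so
\begin{equation}\label{eq:chain}
\dot f(v_q,F_q)=\dot f(v_q,0)
+\frac{d}{ds}\Big|_{s=0}f(v_q+sF_q^\sharp).
\end{equation}

\begin{defn}[\cite{desa}]
The \emph{unactuated} subspace $\Uc_qQ\subseteq T_qQ$ is the common kernel of
the covectors in $\Fc_q$. The \emph{actuated} subspace is
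$\Ac_qQ=(\Uc_qQ)^\perp$, and $v_q^{\Ac}$ is the orthogonal projection of $v_q$
onto it.
\end{defn}

The definition says that $\Uc_qQ=(\Fc_q^\sharp)^\perp$. Hence
\begin{equation}\label{eq:act}
\Ac_qQ=\Fc_q^\sharp .
\end{equation}
In particular, $\Ac Q$ is a subbundle and $v_q\mapsto v_q^{\Ac}$ is smooth.

\section{Geometric Control Barrier Functions}

For a SMCS, the definition in \cite{desa} takes the following form.

\begin{defn}
Let $h\in C^\infty(TQ)$, let $\Dc\subseteq TQ$ be an open set containing
$\Cc=\{h\geq0\}$, and let $\alpha\in\Ke$ be locally Lipschitz. Then $h$ is a
\emph{CBF for $\Sigma$ on $\Dc$ with $\alpha$} if
\begin{equation}\label{eq:cbf}
\sup_{F_q\in\Fc_q}\dot h(v_q,F_q)>-\alpha(h(v_q)),\quad\forall v_q\in\Dc .
\end{equation}
\end{defn}

CBFs give safety through the invariance criterion \cite[Thm.~1]{desa}. We need
it only for Corollary~\ref{cor:safe}. For completeness we prove it by the
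standard last-exit argument (compare \cite{brezis}), in place of the appeals
to Nagumo's theorem and the comparison lemma in \cite{desa}.

\begin{prop}\label{prop:inv}
Let $X$ be a locally Lipschitz vector field on an $n$-manifold $\Mc$, and let
$h\in C^\infty(\Mc)$. Integral curves of $X$ that start in $\Cc=\{h\geq0\}$
stay there in forward time, for as long as they exist, if either:
\begin{enumerate}
\item[(i)] zero is a regular value of $h$ and $dh\,X\geq0$ on $h^{-1}(0)$;
\item[(ii)] $dh\,X\geq-\alpha(h)$ on a neighborhood of $\Cc$, for some
$\alpha\in\Ke$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose an integral curve $p(t)$ leaves $\Cc$, and put $y=h\circ p$. There are
times $t_0<t_1$ with $y(t_0)=0$ and $y<0$ on $(t_0,t_1]$. By decreasing $t_1$,
we may confine this arc to any neighborhood of $p(t_0)$. It suffices to find
$L\geq0$ with $\dot y\geq Ly$ on the arc, since $e^{-Lt}y$ is then
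nondecreasing, a contradiction.

Under (ii), $\dot y\geq-\alpha(y)\geq0$, so $L=0$ works. Under (i), take a
coordinate cube centered at $p(t_0)$ whose last coordinate is $h$ and on which
the last component $X^n=dh\,X$ is $L$-Lipschitz. Then
$\dot y=X^n(x',y)\geq X^n(x',0)-L|y|\geq Ly$.
\end{proof}

\section{CBFs for Geometric Mechanical Systems}

\subsection{Backstepping Construction}

Let $h_0\in C^\infty(Q)$ define the safe configurations
$\Cc_0=\{h_0\geq0\}$. Given a reference velocity field $\kappa\in\X(Q)$ and
$\varepsilon>0$, the candidate of \cite{desa} is
\begin{equation}\label{eq:cand}
\begin{aligned}
h(v_q)&=h_0(q)-P(v_q),\\
P(v_q)&=\tfrac{\varepsilon}{2}\,\|(v_q-\kappa_q)^{\Ac}\|^2 .
\end{aligned}
\end{equation}

\begin{theo}[{\cite[Thm.~2]{desa}}]\label{theo:main}
Let $\Sigma$ be a SMCS, $\Dc_0\supseteq\Cc_0$ an open subset of $Q$, and
$\alpha\in\Ke$ locally Lipschitz. Suppose that for every $q\in\Dc_0$,
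\begin{align}
d(h_0)_q\kappa_q&>-\alpha(h_0(q)),\tag{S}\label{eq:S}\\
\Uc_qQ&\subseteq\ker d(h_0)_q.\tag{U}\label{eq:U}
\end{align}
Then, for every $\varepsilon>0$, the function $h$ in \eqref{eq:cand} is a CBF
for $\Sigma$ on $T\Dc_0$ with the same $\alpha$.
\end{theo}

\begin{proof}
Since $P\geq0$, the open set $T\Dc_0$ contains $\{h\geq0\}$. Fix
$v_q\in T\Dc_0$ and let $e=(v_q-\kappa_q)^{\Ac}$.

If $e=0$, then $v_q$ minimizes $P$ over all of $TQ$, so both $P$ and $dP$
vanish at $v_q$. Thus, for every $F_q\in\Fc_q$,
\begin{equation}\label{eq:touch}
h(v_q)=h_0(q),\qquad \dot h(v_q,F_q)=d(h_0)_qv_q .
\end{equation}
As $v_q-\kappa_q\in\Uc_qQ$, conditions \eqref{eq:U} and \eqref{eq:S} give
$d(h_0)_qv_q=d(h_0)_q\kappa_q>-\alpha(h_0(q))$, which is \eqref{eq:cbf}.

If $e\neq0$, let $k>0$ and use \eqref{eq:act} to choose $F_q\in\Fc_q$ with
$F_q^\sharp=-ke$. Replacing $v_q$ by $v_q+sF_q^\sharp$ fixes $q$ and
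multiplies $e$ by $1-sk$, so it multiplies $P$ by $(1-sk)^2$. By
\eqref{eq:chain},
\begin{equation}\label{eq:damp}
\dot h(v_q,F_q)=\dot h(v_q,0)+2kP(v_q).
\end{equation}
Since $P(v_q)>0$, this exceeds $-\alpha(h(v_q))$ for large $k$.
\end{proof}

\begin{remark}
Lemmas~1 and~3 of \cite{desa} identify the effect of the drift on the penalty.
With $\pi_{\Ac}$ the projection onto $\Ac Q$, they show that $-\dot P(v_q,0)$
equals
\[
\varepsilon\big\langle e,\ \nabla_{v_q}\kappa+\grad V_q
-(\nabla_{v_q}\pi_{\Ac})(v_q-\kappa_q)\big\rangle .
\]
This formula remains useful for implementing a safety filter. The theorem
needs only that the quantity vanishes when $e=0$, and $P\geq0$ already forces
that. For the same reason, the proof holds unchanged for any drift $Y$ in
\eqref{eq:eom}, such as one that includes friction or gyroscopic forces.
\end{remark}

\subsection{Safe Velocity Fields}

In \cite{desa}, the theorem is stated for a particular field $\kappa$, together
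with an open set $\Dc_0\supseteq\Cc_0$ on which \eqref{eq:S} holds. That
statement is therefore a case of Theorem~\ref{theo:main}. We now check that
such data exist under the standing assumption of \cite{desa} that zero is a
regular value of $h_0$.

The simplest choice is
\begin{equation}\label{eq:grad}
\kappa=\grad h_0,\quad
\Dc_0=\{\|\grad h_0\|^2+\alpha(h_0)>0\}.
\end{equation}
This set is open, and \eqref{eq:S} is its defining inequality. It contains
$\Cc_0$ because there both summands are nonnegative and do not vanish
together.

The choice in \cite{desa} instead filters a desired field through the
half-Sontag function \cite{sontag,smooth}, which can be written
\[
\lambda(a,b)=\frac{b}{2\big(a+\sqrt{a^2+b^2}\big)} .
\]
On the set where $a>0$ or $b>0$, this function is smooth and
\begin{equation}\label{eq:hs}
a+\lambda(a,b)\,b=\tfrac12\big(a+\sqrt{a^2+b^2}\big)>0 .
\end{equation}
The next lemma recovers \cite[Lemma~2]{desa} by the calculation used in
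\cite[Lemma~1]{cosner}.

\begin{lem}
Let zero be a regular value of $h_0$, let $\alpha\in\Ke$ be smooth, and let
$\kappa_{\mathrm d}\in\X(Q)$. Put $a=\alpha(h_0)+dh_0\,\kappa_{\mathrm d}$ and
$b=\|\grad h_0\|^2$. Some $\kappa_{\mathrm{HS}}\in\X(Q)$ agrees with
$\kappa_{\mathrm d}+\lambda(a,b)\grad h_0$ near $\Cc_0$. For any such field
there is an open $\Dc_0\supseteq\Cc_0$ on which
$\kappa=\kappa_{\mathrm{HS}}+\delta\grad h_0$ satisfies \eqref{eq:S} for all
$\delta\geq0$.
\end{lem}

\begin{proof}
At a point of $\Cc_0$ with $b=0$, regularity gives $h_0>0$, so
$a=\alpha(h_0)>0$. Hence the open set $\Wc=\{a>0\}\cup\{b>0\}$ contains the
closed set $\Cc_0$. The formula is smooth on $\Wc$. Multiplying it by a bump
function supported in $\Wc$ and equal to one near $\Cc_0$ gives a global
field. On any open $\Dc_0$ with $\Cc_0\subseteq\Dc_0\subseteq\Wc$ where
$\kappa_{\mathrm{HS}}$ agrees with the formula, \eqref{eq:hs} gives
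$dh_0\,\kappa+\alpha(h_0)=a+\lambda(a,b)b+\delta b>0$.
\end{proof}

\subsection{Necessity and Safety}

The identities \eqref{eq:touch} were obtained without \eqref{eq:S} or
\eqref{eq:U}. They also yield the converse of Theorem~\ref{theo:main}.

\begin{prop}\label{prop:converse}
Let $\Dc_0\supseteq\Cc_0$ be open. If, for some $\varepsilon>0$, the function
\eqref{eq:cand} is a CBF for $\Sigma$ on $T\Dc_0$ with $\alpha$, then
\eqref{eq:S} and \eqref{eq:U} hold on $\Dc_0$.
\end{prop}

\begin{proof}
Let $q\in\Dc_0$ and $w\in\Uc_qQ$. The velocity $v_q=\kappa_q+w$ has $e=0$, so
\eqref{eq:cbf} and \eqref{eq:touch} give
\[
d(h_0)_q\kappa_q+d(h_0)_qw>-\alpha(h_0(q)).
\]
Taking $w=0$ gives \eqref{eq:S}. The linear function $d(h_0)_q$ is bounded
below on the subspace $\Uc_qQ$, so it vanishes there. This is \eqref{eq:U}.
\end{proof}

Finally, we recover the safety guarantee \cite[Prop.~2]{desa}.

\begin{cor}\label{cor:safe}
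Under the hypotheses of Theorem~\ref{theo:main}, let
$v_q\mapsto F(v_q)\in\Fc_q$ be a locally Lipschitz feedback with
$\dot h(v_q,F(v_q))\geq-\alpha(h(v_q))$ on $T\Dc_0$. Every closed-loop
trajectory with $h(\dot q(0))\geq0$ has $q(t)\in\Cc_0$ at all times $t\geq0$
for which it exists.
\end{cor}

\begin{proof}
By $P\geq0$ and Proposition~\ref{prop:inv}(ii),
$h_0(q(t))\geq h(\dot q(t))\geq0$.
\end{proof}

One such feedback on $T\Dc_0$ is the damping force $F^\sharp=-ke$ with gain
$k=\lambda(a,b)$, where now $a=\dot h(v_q,0)+\alpha(h(v_q))$ and $b=2P(v_q)$.
The proof of Theorem~\ref{theo:main} shows that $a>0$ wherever $b=0$, so this
gain is defined and locally Lipschitz. The required inequality follows from
\eqref{eq:hs} and \eqref{eq:damp}, the latter being trivial when $e=0$.

\section{Application to the Satellite}

Consider the satellite of \cite{desa}, a rigid body on $SO(3)$ with torques
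about its first two principal axes. Write velocities as $R\hat\Omega$, where
$\hat\Omega x=\Omega\times x$. The metric is
$\|R\hat\Omega\|^2=\sum_iJ_i\Omega_i^2$ with $J_i>0$. The unactuated subspace
is $\{\Omega_1=\Omega_2=0\}$, and the actuated subspace is $\{\Omega_3=0\}$.

Let $\mathbf e_3=(0,0,1)^\top$ and $\gamma=R^\top\mathbf e_3$. The pointing
constraint is $h_0(R)=\gamma_3-\cos\theta$ with $0<\theta<\pi$, and
\[
d(h_0)_R(R\hat\Omega)=\gamma^\top(\Omega\times\mathbf e_3)
=\gamma_1\Omega_2-\gamma_2\Omega_1 .
\]
This does not involve $\Omega_3$, so \eqref{eq:U} holds everywhere. The
differential vanishes only where $\gamma_3=\pm1$, so zero is a regular value.
The gradient of $h_0$ has body components $(-\gamma_2/J_1,\gamma_1/J_2,0)$.
With the choice \eqref{eq:grad} and any locally Lipschitz $\alpha\in\Ke$,
Theorem~\ref{theo:main} shows that
\[
h=h_0-\frac{\varepsilon}{2}\left(
\frac{(J_1\Omega_1+\gamma_2)^2}{J_1}
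+\frac{(J_2\Omega_2-\gamma_1)^2}{J_2}\right)
\]
is a CBF on $T\Dc_0$ for every $\varepsilon>0$.

\section{Conclusion}

The backstepping theorem of de Sa, Ong, and Ames follows from two properties
of the penalty: its zeros are minima, and away from its zeros the available
forces can decrease it at any rate. These properties replace the covariant
calculation in the original proof, and the first also shows that \eqref{eq:S}
and \eqref{eq:U} are necessary for the candidate \eqref{eq:cand}. As in
\cite{desa}, the forces must be unbounded. With input bounds, the size of the
drift term in \eqref{eq:damp} matters and would have to be estimated.

\end{document}
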